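\documentclass[10pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\F}{\mathbb{F}}
\newcommand{\G}{\mathbf{G}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\ind}[1]{\mathbf{1}\!\left[#1\right]}
\begin{document}

\title{The Secrecy Capacity Region of the $2$-User Binary Linear Deterministic Interference Channel with Receiver Cooperation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This work considers the $2$-user interference channel in which the receivers help each other over rate-limited links, although neither may learn the other's message. The secrecy capacity region is determined for every linear deterministic channel over the binary field, with arbitrary channel matrices and link capacities. It is achieved by linear schemes with zero error, perfect secrecy, and one exchange between the receivers. The converse allows nonlinear codes, interaction, and weak secrecy. For the symmetric deterministic channel, the symmetric secrecy capacity is obtained in closed form. When the direct and cross strengths of this channel differ, sufficiently strong receiver cooperation gives exactly the capacity region of the channel with neither secrecy nor cooperation. The result also yields the secure generalized degrees of freedom region of the real Gaussian channel, for all nonzero channel coefficients, under three conditions: the link exponents have rational ratios, the direct and cross exponents have different sums, and neither receiver has the strictly larger exponent from both transmitters.
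\end{abstract}

\section{Introduction}
Cooperation is an effective way to manage interference, but it sits uneasily with confidentiality. Two subscribers in a cellular network may be able to exchange what they have received over a side link, while each is entitled only to its own content. The node that offers help is then also the eavesdropper. This work determines how much such help is worth in the $2$-user linear deterministic interference channel (LDIC).

The interference channel (IC) with confidential messages was studied in \cite{liu}, and jamming aligned with the signal to be hidden was developed in \cite{he,xie}. For the symmetric LDIC (SLDIC), based on the model of \cite{adt}, Mohapatra and Murthy \cite{mm1} gave perfectly secret schemes that use limited \emph{transmitter} cooperation. They added outer bounds and Gaussian results in \cite{mm2}. Without cooperation, the symmetric secrecy capacity of the SLDIC was found by Geng, Tandon and Jafar \cite{geng} outside one range of parameters, which was later settled by Chen (see \cite{chen}). Chen also found the secure sum generalized degrees of freedom (GDoF) of the symmetric Gaussian IC for almost all channel coefficients \cite{chen}. Without secrecy, Wang and Tse \cite{wtr,wtt} characterized both receiver and transmitter cooperation to within a constant gap, and showed that the two are reciprocal. Receivers that cooperate while keeping secrets from each other were considered for the broadcast channel by Ekrem and Ulukus \cite{ekrem}, who gave inner and outer bounds. No capacity result appears to be known for this setting in the IC.

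In this paper, the cooperative links of \cite{mm1} are placed between the receivers, and the channel matrices are allowed to be arbitrary. For the SLDIC, let $m$ and $n$ be the direct and cross strengths, and let $\alpha\triangleq n/m$. The main results are:
\begin{enumerate}
\item The secrecy capacity region of every binary LDIC is described by a finite list of rank inequalities (Theorem~\ref{th:main}). Perfect secrecy costs no more than weak secrecy, and interaction between the receivers does not help. Even without cooperation, this extends the deterministic results of \cite{geng,chen} from one point of a symmetric channel to the whole region of an arbitrary binary one.
\item The symmetric secrecy capacity of the SLDIC is found in closed form for all $m$, $n$ and link capacities $C$. For $\alpha\ne1$ and $C\ge\min\{m,n\}$, the secrecy capacity region equals the capacity region of the plain IC, which has neither secrecy nor cooperation (Theorem~\ref{th:sym}).
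\item Secrecy breaks the reciprocity of the two kinds of cooperation. For $\alpha\le\frac12$, transmitter cooperation achieves $m-n+\min\{n,C\}$ per user \cite{mm1}, whereas with receiver cooperation the symmetric secrecy capacity is $m-n$ for every $C$.
\item For real Gaussian channels with integer link exponents satisfying \eqref{eq:regular} below, the secure GDoF region equals the deterministic region, with no exceptional set of nonzero coefficients (Theorem~\ref{th:gauss}). This covers the symmetric channel for every rational $\alpha\ne1$.
\end{enumerate}
The proof of Theorem~\ref{th:main} does not distinguish between interference regimes. A theorem on noncommutative rank \cite{fr,iqs} identifies the only possible obstructions to an aligned jamming scheme. Over $\F_2$, a data bit and its jamming bit have just three nonzero linear combinations, and the obstructions built from these three can all be turned into entropy inequalities that hold for arbitrary codes.

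Notation: Throughout, $\{i,j\}=\{1,2\}$, logarithms are to base $2$, $(x)^+=\max\{x,0\}$, and $\ind{\cdot}$ is the indicator function. Boldface lower and upper case letters denote vectors and matrices. The symbols $X_i$ and $Y_i$ denote the random input and output over a block of $N$ channel uses, on which matrices act use by use.

\section{System Model}
Transmitter $k$ sends a vector $\mathbf{x}_k\in\cX_k=\F_2^{q_k}$, and the receivers observe
\begin{equation}
\mathbf{y}_1=\G_{11}\mathbf{x}_1+\G_{12}\mathbf{x}_2,\qquad
\mathbf{y}_2=\G_{21}\mathbf{x}_1+\G_{22}\mathbf{x}_2, \label{eq:model}
\end{equation}
where the $\G_{ik}$ are arbitrary binary matrices known to all nodes. Let $\cX=\cX_1\oplus\cX_2$, and let $\pi_k$ be the projection of $\cX$ onto its subspace $\cX_k$. Write $\G_i=[\G_{i1}\ \G_{i2}]$ and $K_i=\ker\G_i$. Let $\G$ be the map from $\cX$ to the pair of outputs.

In a \emph{shift channel} \cite{adt} with strengths $n_{ik}\in\{0,1,\dots\}$, one has $q_k=\max\{n_{1k},n_{2k}\}$, and $\G_{ik}$ moves the top $n_{ik}$ levels of $\mathbf{x}_k$ to the bottom $n_{ik}$ levels of $\mathbf{y}_i$. The SLDIC is the case $n_{11}=n_{22}=m$, $n_{12}=n_{21}=n$.

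The messages $W_1,W_2$ are independent and uniform, with rates $R_1,R_2$. Transmitter $i$ forms $X_i$ from $W_i$ and private randomness, so $(W_1,X_1)$ is independent of $(W_2,X_2)$. After the transmission, the receivers converse for any finite number of rounds, using private randomness $\omega_1,\omega_2$. Everything that receiver $j$ sends to receiver $i$ is denoted by $V_{ji}$, and takes at most $2^{NC_{ji}}$ values. The \emph{view} of receiver $i$ is $O_i=(Y_i,V_{ji},\omega_i)$.

A rate pair is achievable if, as $N\to\infty$, each $W_i$ can be decoded from $O_i$ with vanishing error probability, and $I(W_j;O_i)=o(N)$ (weak secrecy). The secrecy capacity region is the closure of the set of achievable pairs. A scheme is \emph{perfectly secret} if $I(W_j;O_i\mid W_i)=0$ for $i=1,2$.

\section{Achievable Scheme}\label{sec:ach}
\subsection{Streams and the rate region}
First consider the SLDIC with $m=1$ and $n=2$, where no secret communication is possible without cooperation \cite{mm2}. List the levels from the top. Transmitter $1$ sends $(d,a)$ and transmitter $2$ sends $(e,b)$, where $a,b$ are data bits and $d,e$ are random bits. The receivers observe $(e,b+d)$ and $(d,a+e)$. If they exchange their lower levels, each recovers its own data bit and learns nothing about the other.

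In general, a \emph{stream} of user $i$ has a direction $\mathbf{t}\in K_j$. Transmitter $i$ sends a data bit along $\pi_i\mathbf{t}$, and transmitter $j$ sends a fresh random bit along $\pi_j\mathbf{t}$. Since $\G_j\mathbf{t}=0$, the two bits are aligned at receiver $j$. There are three types of streams, whose directions lie in the nested subspaces
\begin{equation}
T_i^{p}=\{\mathbf{x}\in K_j:\mathbf{x}_j=0\}\ \subseteq\
T_i^{z}=\{\mathbf{x}\in K_j:\G_{ij}\mathbf{x}_j=0\}\ \subseteq\
T_i^{g}=K_j. \label{eq:types}
\end{equation}
A stream of type $p$ is private and has no random bit. The random bit of a stream of type $z$ causes zero interference at receiver $i$. Type $g$ is the general case. Denote the rates of the three types by $(r_i^p,r_i^z,r_i^g)=(p_i,z_i,g_i)$.

For a subspace $E\subseteq\cX$, define the data and jamming rates confined to $E$ by
\begin{align}
D_i(E)&=\sum_{c\in\{p,z,g\}}r_i^c\,\ind{T_i^c\subseteq E\ \text{ or }\ \pi_iT_i^c\subseteq E},\\
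J_i(E)&=\sum_{c\in\{z,g\}}r_i^c\,\ind{\pi_jT_i^c\subseteq E},
\end{align}
and let $\Phi(E)=D_1(E)+D_2(E)+J_1(E)+J_2(E)$.

\begin{theorem}\label{th:main}
For any binary matrices $\G_{ik}$ and any $C_{12},C_{21}\ge0$, the secrecy capacity region is the set $\cR$ of pairs $R_i=p_i+z_i+g_i$, with $p_i,z_i,g_i\ge0$, such that, for every subspace $E\subseteq\cX$,
\begin{align}
\Phi(E)&\le\dim\G E, \label{eq:joint}\\
\Phi(E)&\le\dim\G_iE+R_j+z_i+C_{ji},\qquad i=1,2. \label{eq:local}
\end{align}
Every point of $\cR$ is a limit of rate pairs of linear schemes with zero error, perfect secrecy, and one simultaneous exchange between the receivers.
\end{theorem}

At most fourteen subspaces occur in the definition of $\Phi$. Replacing $E$ by the sum of those that it contains does not change $\Phi(E)$. Hence, only sums of these subspaces need to be tested, and $\cR$ is a polytope.

Replacing $E$ by $E+K_i$ does not change $\G_iE$ and cannot decrease $\Phi(E)$. So it also suffices to impose \eqref{eq:local} for $E\supseteq K_i$. Such an $E$ contains every $T_j^c$, as well as $\pi_jT_i^z$. Therefore,
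\begin{equation}
\Phi(E)-R_j-z_i=D_i(E)+J_j(E)+g_i\,\ind{\pi_jT_i^g\subseteq E}\qquad(E\supseteq K_i). \label{eq:reduced}
\end{equation}
In particular, decreasing any of the six rates preserves feasibility. It is thus enough to prove achievability for rational $p_i,z_i,g_i$. This is done in the rest of this section, and the converse is proved in Sec.~\ref{sec:outer}.

\subsection{Choice of the directions}
Take $N$ such that all the $Nr_i^c$ are integers. User $i$ sends $Nr_i^c$ streams of type $c$, and each such stream $s$ has a direction $\mathbf{t}_s\in(T_i^c)^N$. The precoder $\bP$ has the two columns $\pi_i\mathbf{t}_s$ and $\pi_j\mathbf{t}_s$ for this stream, or only the first if the type is $p$. The channel input is $\bP$ times the vector of all data and random bits.

The two columns of a stream cannot be chosen independently, so a generic choice of directions need not give the rank that counting suggests. The following known result on noncommutative rank deals with this. For a linear space $\cB$ of matrices and a subspace $L$, let $\cB L$ denote the span of $\{\mathbf{B}\mathbf{u}:\mathbf{B}\in\cB,\ \mathbf{u}\in L\}$.

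\begin{lemma}[\cite{fr,iqs}]\label{lem:nc}
Let $\cB$ be a linear space of $a\times b$ matrices over an infinite field $\F$, and let
\[
\gamma=\max_{L\subseteq\F^b}\,(\dim L-\dim\cB L).
\]
Then, for some integer $d\ge1$, the space $\cB\otimes\F^{d\times d}$ contains a matrix whose kernel has dimension $d\gamma$.
\end{lemma}

The lemma is usually stated for square matrices. The rectangular case follows by padding with zeros.

\begin{lemma}\label{lem:prec}
If rational rates satisfy \eqref{eq:joint} and \eqref{eq:local}, then for some $N$ there are binary directions such that
\begin{equation}
\ker\G\bP=0,\qquad \dim\ker\G_i\bP\le N(R_j+z_i+C_{ji}),\quad i=1,2. \label{eq:kernels}
\end{equation}
\end{lemma}
\begin{IEEEproof}
Fix any $N$ as above, and temporarily allow the directions to have coefficients in the algebraic closure $\F$ of $\F_2$. Let $\mathbf{A}$ be one of $\G,\G_1,\G_2$. As the directions vary, the matrices $\mathbf{A}\bP$ form a linear space $\cB$, which is spanned by binary matrices. We bound its parameter $\gamma$.

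Since $\cB(L+L')=\cB L+\cB L'$ and $\cB(L\cap L')\subseteq\cB L\cap\cB L'$, the function $\dim L-\dim\cB L$ is supermodular. The sum of two maximizers is therefore a maximizer, and there is a unique largest maximizer $L^*$. It has two properties.

First, let $L_s$ be the projection of $L^*$ onto the one or two coordinates of stream $s$. All directions but one may be set to zero, so $\cB(\bigoplus_sL_s)=\cB L^*$. Maximality gives $L^*=\bigoplus_sL_s$.

Second, squaring every coordinate preserves $\cB$, and hence permutes the maximizers. It therefore preserves $L^*$ and each $L_s$. The line spanned by $(1,\lambda)$ is preserved only if $\lambda^2=\lambda$. Thus, for a stream with two coordinates, $L_s$ is zero, the whole plane, or the line spanned by $(1,0)$, $(0,1)$ or $(1,1)$.

For such a stream, of user $i$ and type $c$, define $E_s$ in these five cases to be
\[
0,\qquad \pi_iT_i^c+\pi_jT_i^c,\qquad \pi_iT_i^c,\qquad \pi_jT_i^c,\qquad T_i^c,
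\]
respectively. For a private stream, let $E_s=T_i^p$ if $L_s\ne0$, and $E_s=0$ otherwise. With $E=\sum_sE_s$, one has $\cB L^*=(\mathbf{A}E)\otimes\F^N$. In every case, $\dim L_s$ is at most the coefficient of $r_i^c$ in $\Phi(E)$. Hence,
\[
\gamma\le N\big(\Phi(E)-\dim\mathbf{A}E\big).
\]
By \eqref{eq:joint} and \eqref{eq:local}, this is at most $0$ for $\mathbf{A}=\G$, and at most $N(R_j+z_i+C_{ji})$ for $\mathbf{A}=\G_i$.

Up to the order of rows and columns, $\cB\otimes\F^{d\times d}$ is the space of matrices $\mathbf{A}\bP$ for block length $Nd$: each stream is replaced by $d$ streams with arbitrary directions in $T_i^c\otimes\F^{Nd}$. By Lemma~\ref{lem:nc}, each of the three conditions in \eqref{eq:kernels} can be met at some block length. By repetition, each can be met at a common block length. Each condition then holds on a nonempty Zariski open subset of the same vector space of directions, so some choice satisfies all three.

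This choice has coefficients in a finite field $\F_{2^e}$. Identify that field with $\F_2^e$, and replace each direction $\mathbf{t}_s$ by the $e$ directions $\xi\mathbf{t}_s$, where $\xi$ runs over a basis of $\F_{2^e}$. The result is a binary precoder in which the block length, the numbers of streams, and the kernel dimensions are all multiplied by $e$.
\end{IEEEproof}

\subsection{Decoding and secrecy}\label{sec:dec}
Use the precoder of Lemma~\ref{lem:prec}, and let $\mathbf{w}_i$ be the vector of the $NR_i$ data bits of user $i$. The precoder has $N(R_1+R_2+z_1+g_1+z_2+g_2)$ columns, so \eqref{eq:kernels} gives
\[
\operatorname{rank}\G_i\bP\ge N(R_i+g_i+z_j+g_j-C_{ji}).
\]
At receiver $i$, the private streams of user $j$ and the random bits of the type $z$ streams of user $i$ are invisible. The two columns of every other stream of user $j$ are parallel. Hence, the columns of $\G_i\bP$ that do not multiply $\mathbf{w}_i$ have rank at most $N(g_i+z_j+g_j)$. By projecting them out, receiver $i$ obtains at least $N(R_i-C_{ji})$ independent linear functions of $\mathbf{w}_i$.

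At most $NC_{ji}$ further linear functions $f(\mathbf{w}_i)$ are needed to determine $\mathbf{w}_i$. Since $\G\bP$ is injective, each can be written as
\begin{equation}
f(\mathbf{w}_i)=f'(Y_i)+f''(Y_j), \label{eq:help}
\end{equation}
with $f'$ and $f''$ linear. Receiver $j$ sends $f''(Y_j)$. Both receivers then decode without error, after one simultaneous exchange.

By \eqref{eq:help}, what receiver $i$ is sent is a function of $(Y_i,\mathbf{w}_i)$. Further, a stream of user $j$ with data bit $w$ and random bit $k$ affects $Y_i$ only through $w-k$, and a private stream of user $j$ does not affect it at all. These differences are uniform and jointly independent of $\mathbf{w}_j$ and of the bits in the streams of user $i$. Thus $(O_i,W_i)$ is independent of $W_j$, and the scheme is perfectly secret.

\section{Outer Bound}\label{sec:outer}
The converse assigns rates $p_i,z_i,g_i$ to an arbitrary code. As in \cite{xie}, the underlying principle is that hiding a message requires a matching amount of entropy from the other transmitter.

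Consider a sequence of reliable and weakly secret codes, and write $\gtrsim$ for an inequality that holds up to $o(N)$. Fano's inequality gives $H(W_i\mid O_i)=o(N)$. Since $(\omega_1,\omega_2)$ is independent of the messages and signals,
\begin{equation}
I(W_j;Y_i,W_i)=o(N),\qquad H(W_1,W_2\mid Y_1,Y_2)=o(N),\qquad H(W_i\mid Y_i)\le NC_{ji}+o(N). \label{eq:facts}
\end{equation}
The first holds because $I(W_j;Y_i,W_i)\le I(W_j;O_i)+H(W_i\mid O_i)$. The second holds because $(Y_1,Y_2,\omega_1,\omega_2)$ determines both views. The third uses $H(V_{ji})\le NC_{ji}$. Nothing else about the conversation is needed.

Let $U_j=\G_{ij}X_j$ be the interference caused by transmitter $j$, and define
\[
\Omega_i^p=(Y_j,X_j),\qquad \Omega_i^z=(Y_j,U_j),\qquad \Omega_i^g=Y_j,\qquad
h_i^c=\tfrac1N H(W_i\mid\Omega_i^c,W_j).
\]
Then $0\le h_i^p\le h_i^z\le h_i^g\le R_i$, and $h_i^g=R_i-o(1)$ by \eqref{eq:facts}. Set
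\begin{equation}
p_i=h_i^p,\qquad z_i=h_i^z-h_i^p,\qquad g_i=R_i-h_i^z. \label{eq:rates}
\end{equation}
The pairs $(Y_j,X_j)$ and $(U_i,X_j)$ determine each other, so the independence of the transmitters gives
\begin{equation}
Np_i=H(W_i\mid U_i). \label{eq:p}
\end{equation}

Fix a subspace $E$. Let $[X]_E$ denote $(X_1,X_2)$ modulo $E$, and let $B_k$ denote $X_k$ modulo $E\cap\cX_k$, in each channel use. The pair $(B_1,B_2)$ determines $[X]_E$. Also, $\Omega_i^c$ is a linear function of the inputs with kernel $T_i^c$. Consequently,
\begin{align}
T_i^c\subseteq E\ &\Longrightarrow\ \Omega_i^c\text{ determines }[X]_E, \label{eq:det1}\\
\pi_kT_i^c\subseteq E\ &\Longrightarrow\ \Omega_i^c\text{ determines }B_k,\qquad k=1,2. \label{eq:det2}
\end{align}

\begin{lemma}\label{lem:ent}
With the rates in \eqref{eq:rates},
\begin{align}
H(W_i\mid[X]_E,W_j)&\gtrsim ND_i(E), \label{eq:a}\\
H(Y_1,Y_2\mid B_1,B_2,W_1,W_2)&\gtrsim N\big(J_1(E)+J_2(E)\big). \label{eq:b}
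\end{align}
If $E\supseteq K_i$, then also
\begin{equation}
H(U_j\mid B_j)\gtrsim N\big(J_j(E)+g_i\,\ind{\pi_jT_i^g\subseteq E}\big). \label{eq:c}
\end{equation}
\end{lemma}
\begin{IEEEproof}
The subspaces in \eqref{eq:types} are nested. So, if $c$ is the last type counted in $D_i(E)$, in the order $p,z,g$, then $D_i(E)=h_i^c+o(1)$. If $c$ is the last type counted in $J_i(E)$, then $J_i(E)=h_i^c-h_i^p+o(1)$. When no type is counted, the corresponding estimate below is trivial.

For \eqref{eq:a}, let $c$ be the last type counted in $D_i(E)$. If $T_i^c\subseteq E$, the claim follows from \eqref{eq:det1}. If $\pi_iT_i^c\subseteq E$, independence and \eqref{eq:det2} give
\begin{equation}
H(W_i\mid[X]_E,W_j)\ge H(W_i\mid B_1,B_2,W_j)=H(W_i\mid B_i)\ge Nh_i^c. \label{eq:a2}
\end{equation}

For \eqref{eq:b}, let $S=(B_1,B_2,W_1,W_2)$ and $Y=(Y_1,Y_2)$. The inputs are independent given $S$, so
\[
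H(Y\mid S)\ge I(X_1;Y\mid S)+I(X_2;Y\mid S).
\]
Using independence again,
\begin{align*}
I(X_j;Y\mid S)&=I(X_j;Y,W_i,B_i\mid W_j,B_j)\\
&\ge I(X_j;W_i\mid Y_j,W_j,B_j)=H(W_i\mid Y_j,B_j,W_j)-Nh_i^p.
\end{align*}
If $c$ is the last type counted in $J_i(E)$, then $\Omega_i^c$ determines $(Y_j,B_j)$ by \eqref{eq:det2}. The last expression is then at least $N(h_i^c-h_i^p)$.

For \eqref{eq:c}, write
\[
H(U_j\mid B_j)=I(W_j;U_j\mid B_j)+H(U_j\mid B_j,W_j).
\]
Let $c$ be the last type counted in $J_j(E)$, so that $\pi_iT_j^c\subseteq E$. As $T_j^c\subseteq K_i\subseteq E$, also $\pi_jT_j^c\subseteq E$. By \eqref{eq:a2} and \eqref{eq:p}, applied to user $j$,
\[
I(W_j;U_j\mid B_j)\ge H(W_j\mid B_j)-H(W_j\mid U_j)\ge N(h_j^c-h_j^p)\gtrsim NJ_j(E).
\]
Finally, if $\pi_jT_i^g\subseteq E$, then $Y_j$ determines $B_j$, and
\[
H(U_j\mid B_j,W_j)\ge I(W_i;U_j\mid Y_j,W_j)=N(h_i^g-h_i^z)\gtrsim Ng_i.
\]
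\end{IEEEproof}

Given $[X]_E$, the pair of outputs takes at most $2^{N\dim\G E}$ values. Hence, by \eqref{eq:facts}, \eqref{eq:a} and \eqref{eq:b},
\begin{align}
N\dim\G E&\ge H(Y_1,Y_2\mid[X]_E)\nonumber\\
&\gtrsim H(W_1,W_2\mid[X]_E)+H(Y_1,Y_2\mid[X]_E,W_1,W_2)\nonumber\\
&\ge\sum_{i=1}^2H(W_i\mid[X]_E,W_j)+H(Y_1,Y_2\mid B_1,B_2,W_1,W_2)\gtrsim N\Phi(E). \label{eq:chain1}
\end{align}
For $E\supseteq K_i$, note that $H(Y_i\mid[X]_E,W_i)\ge H(Y_i\mid X_i,W_i,B_j)=H(U_j\mid B_j)$. Then \eqref{eq:facts}, \eqref{eq:a}, \eqref{eq:c} and \eqref{eq:reduced} give
\begin{align}
N\dim\G_iE&\ge H(Y_i\mid[X]_E)=I(W_i;Y_i\mid[X]_E)+H(Y_i\mid[X]_E,W_i)\nonumber\\
&\gtrsim H(W_i\mid[X]_E)-NC_{ji}+H(U_j\mid B_j)\gtrsim N\big(\Phi(E)-R_j-z_i-C_{ji}\big). \label{eq:chain2}
\end{align}
Passing to a subsequence along which the six rates converge yields \eqref{eq:joint} and \eqref{eq:local}. This completes the proof of Theorem~\ref{th:main}.

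\section{Shift Channels and Interference Regimes}\label{sec:shift}
Theorem~\ref{th:main} applies to every shift channel. It simplifies when
\begin{equation}
\Delta\triangleq n_{11}+n_{22}-n_{12}-n_{21}\ne0
\quad\text{and}\quad
(n_{11}-n_{21})(n_{22}-n_{12})\ge0. \label{eq:regular}
\end{equation}
The second condition says that neither receiver hears both transmitters strictly better than the other receiver does. The SLDIC satisfies \eqref{eq:regular} whenever $m\ne n$. The \emph{segment of height $t$} in an input or output space is the set of vectors supported on its lowest $t$ levels.

\begin{lemma}\label{lem:shift}
Under \eqref{eq:regular}, the map $\G$ is injective, and it suffices to impose
\begin{enumerate}
\item[(i)] \eqref{eq:joint} for $E=A_1\oplus A_2$, where $A_k$ is a segment of $\cX_k$;
\item[(ii)] \eqref{eq:local} for $E=\G_i^{-1}(A)$, where $A$ is a segment at receiver $i$.
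\end{enumerate}
For these $E$, the inclusion $T_i^c\subseteq E$ implies $\pi_iT_i^c\subseteq E$.
\end{lemma}
\begin{IEEEproof}
By the second condition in \eqref{eq:regular}, one receiver sees all levels of $\mathbf{x}_1$ and the other sees all levels of $\mathbf{x}_2$. In a nonzero vector of $\ker\G$, both inputs would be nonzero, and their leading bits would meet at both receivers. This forces $\Delta=0$. So $\G$ is injective.

Segments are exactly the subspaces that are invariant under the downshift, and the channel commutes with the downshift. The fourteen subspaces and their sums are thus invariant. Only such sums $E$ need to be tested, and for them $E\cap\cX_k$, $\pi_kE$ and $\G_iE$ are segments. Replacing $E$ by $\G_i^{-1}(\G_iE)$ proves (ii).

For (i), replace $E$ by $E_0=(E\cap\cX_1)\oplus\pi_2E$, which has the same dimension. Every projection $\pi_kT_i^c$ contained in $E$ is contained in $E_0$. If $E$ contains $T_i^c$, then it contains both of its projections or neither. In the latter case, $c\ne p$, the coefficient of $r_i^c$ in $\Phi(E)$ is one, and $\pi_2T_i^c\subseteq E_0$. Hence $\Phi(E_0)\ge\Phi(E)$.

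The last assertion is clear in case (i). For case (ii), note that $T_i^c$ has a basis consisting of unit vectors and of sums of two unit vectors, one from each transmitter, that meet at receiver $j$. The two members of such a pair arrive $|\Delta|$ levels apart at receiver $i$, so they cannot cancel there. If their sum is mapped into $A$, then so is each of them.
\end{IEEEproof}

\begin{theorem}\label{th:sym}
Consider the SLDIC with $m\ge1$.
\begin{enumerate}
\item[(a)] If $C_{12}=C_{21}=C$, the largest $R_S$ with $(R_S,R_S)\in\cR$ is
\begin{equation}
R_S=\begin{cases}
m-n, & 0\le\alpha\le\frac12,\\[2pt]
\min\left\{n,\ m-\frac n2,\ \max\{m-n,2n-m\}+C,\ \frac{m+C}2,\ \frac{3m-2n+C}3\right\}, & \frac12<\alpha<1,\\[2pt]
0, & \alpha=1,\\[2pt]
\min\left\{m,\ \frac n2,\ (2m-n)^++C,\ \frac{m+C}2,\ \frac{n+C}3\right\}, & \alpha>1.
\end{cases} \label{eq:sym}
\end{equation}
\item[(b)] If $\alpha\ne1$, then $\cR$ is contained in the capacity region of the same channel with neither secrecy nor cooperation. Equality holds when $C_{12},C_{21}\ge\min\{m,n\}$.
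\end{enumerate}
\end{theorem}

The proof is given regime by regime. Since $\cR$ grows with the link capacities, only the equality in (b) has to be shown.

\subsection{Weak and moderate interference regimes $(\alpha<1)$}
Let $\delta=m-n$, $M=\max\{\delta,n\}$ and $\nu=(2n-m)^+$. The segments $\pi_iT_i^p$, $\pi_iT_i^z$, $\pi_iT_i^g$ have heights $\delta$, $\min\{m,2\delta\}$, $m$. The segments $\pi_iT_j^z$, $\pi_iT_j^g$ have heights $\min\{n,\delta\}$, $n$. These five keep their heights at receiver $i$, while $\pi_jT_i^g$ arrives there with height $\nu$. Define
\[
F_i(t)=p_i\ind{\delta\le t}+z_i\ind{\min\{m,2\delta\}\le t}+g_i\ind{m\le t}+z_j\ind{\min\{n,\delta\}\le t}+g_j\ind{n\le t}.
\]
By Lemma~\ref{lem:shift} and \eqref{eq:reduced}, the region is described by
\begin{equation}
F_i(t)\le t,\qquad F_i(t)+g_i\ind{\nu\le t}\le t+C_{ji},\qquad 0\le t\le m,\quad i=1,2. \label{eq:weak}
\end{equation}

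For (a), convexity and symmetry allow both users to have the same rates $p,z,g$, with sum $R$. The first inequality in \eqref{eq:weak} at $t=\delta,M,m$, and the second at $t=\max\{\delta,\nu\},M,m$, give
\begin{gather*}
p+z\le\delta,\qquad R\le M,\qquad R+z+g\le m,\\
R\le\max\{\delta,\nu\}+C,\qquad R+g\le M+C,\qquad R+z+2g\le m+C.
\end{gather*}
The first of these says that $g\ge R-\delta$. Therefore,
\begin{equation}
R\le\min\left\{M,\ \frac{m+\delta}2,\ \max\{\delta,\nu\}+C,\ \frac{M+\delta+C}2,\ \frac{m+2\delta+C}3\right\}. \label{eq:min}
\end{equation}
Conversely, let $R$ equal this minimum, which is at least $\delta$, and take $p=\delta$, $z=0$, $g=R-\delta$. Besides the bounds in \eqref{eq:min}, the conditions \eqref{eq:weak} then require only $g\le n$, $g\le\nu+C$ and $2g\le n+C$. These follow from the first, third and fourth bounds, respectively. So \eqref{eq:min} is tight, and it simplifies to the first two lines of \eqref{eq:sym}.

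For (b), the bound $F_j(n)\le n$ gives $g_i\le n$, so the second inequality in \eqref{eq:weak} is redundant when $C_{ji}\ge n$. Moving the rate $z_i$ into $g_i$ does not increase $F_1$ or $F_2$, so one may take $z_1=z_2=0$. What remains is
\[
p_i\le\delta,\qquad g_i\le n,\qquad p_i+g_j\le M,\qquad R_i+g_j\le m.
\]
Put $p_i=R_i-g_i$, $\ell_i=(R_i-\delta)^+$ and $u_i=\min\{n,R_i,m-R_j\}$. The conditions become $\ell_i\le g_i\le u_i$ and $R_1-M\le g_1-g_2\le M-R_2$. They can be met if and only if $\ell_i\le u_i$, $R_1+R_2\le2M$ and $R_i-M\le u_i-\ell_j$. Removing redundant inequalities leaves
\[
R_i\le m,\qquad R_1+R_2\le\min\{2m-n,\,2M\},\qquad 2R_i+R_j\le2m-n+M.
\]
This is the capacity region of the plain SLDIC \cite{ec,bt}.

\subsection{Equal direct and cross strengths $(\alpha=1)$}
Here $K_1=K_2$. Taking $E=K_1$ in \eqref{eq:joint} gives $R_1+R_2\le0$.

\subsection{High and very high interference regimes $(\alpha>1)$}
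Now $T_i^p=T_i^z=0$, so $E=0$ forces $R_i=g_i$. The segments $\pi_iT_i^g$ and $\pi_iT_j^g$ have heights $m$ and $n$. They arrive at receiver $i$ with heights $(2m-n)^+$ and $m$, while $\pi_jT_i^g$ arrives with height $n$. By Lemma~\ref{lem:shift} and \eqref{eq:reduced}, the region is
\begin{gather}
R_i\le m,\qquad R_1+R_2\le n, \label{eq:strong1}\\
R_i\le(2m-n)^++C_{ji},\qquad R_1+R_2\le m+C_{ji},\qquad 2R_i+R_j\le n+C_{ji}, \label{eq:strong2}
\end{gather}
for $i=1,2$. This gives the last line of \eqref{eq:sym}. When $C_{12},C_{21}\ge m$, \eqref{eq:strong2} follows from \eqref{eq:strong1}, which is the capacity region of the plain SLDIC \cite{ec,bt}. Theorem~\ref{th:sym} is proved.

\section{The Gaussian Channel}\label{sec:gauss}
Consider the real channel
\begin{equation}
y_i=c_{i1}\rho^{n_{i1}}x_1+c_{i2}\rho^{n_{i2}}x_2+\zeta_i,\qquad i=1,2, \label{eq:gauss}
\end{equation}
with independent standard Gaussian noises $\zeta_i$, average input powers at most $1$, and receiver links of capacities $C_{ji}\log\rho$. The secure GDoF region is the set of limit points of $(R_1,R_2)/\log\rho$ as $\rho\to\infty$, over rate pairs achievable with weak secrecy. Exponents with rational ratios can be made integers by rescaling $\log\rho$.

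\begin{theorem}\label{th:gauss}
Let the nonnegative integers $n_{ik}$ satisfy \eqref{eq:regular}. For every choice of nonzero real constants $c_{ik}$, the secure GDoF region of \eqref{eq:gauss} is the region $\cR$ of the shift channel with strengths $n_{ik}$ and link capacities $C_{12},C_{21}$.
\end{theorem}

\subsection{Achievability}
The binary scheme is lifted to the integers and sent as the digits of a real number. Such layered signaling was used without secrecy in \cite{jv}.

Fix a scheme from Sec.~\ref{sec:ach}, with block length $N$ and rates $R_1,R_2$. Form an integer channel by replacing the ones in $\G_{ik}$ with $\operatorname{sign}(c_{ik})$. With suitable signs, the basis of $T_i^c$ described in the proof of Lemma~\ref{lem:shift} lies in the corresponding subspace of this channel. Hence, each binary direction lifts to an integer direction of the same type. An integer minor that is nonzero modulo $2$ is nonzero, so \eqref{eq:kernels} holds over $\mathbb{Q}$. The decoding argument of Sec.~\ref{sec:dec} then applies over $\mathbb{Q}$, and denominators can be cleared in \eqref{eq:help}.

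Let $\sigma=\log\rho$ and $Q=\lfloor\rho/\sigma^2\rfloor$. Draw all data and jamming symbols independently and uniformly from $\{1,\dots,Q\}$. Every input, output and exchanged symbol of the integer scheme is $O(Q)$ in magnitude. In particular, for large $\rho$, an exchanged symbol takes at most $\rho$ values, so the link constraints are met.

Since $\Delta\ne0$, one can define $\beta>0$ by $\beta^\Delta=\rho^\Delta|c_{11}c_{22}/(c_{12}c_{21})|$. Then $\beta/\rho$ is constant, and the matrix with entries $|c_{ik}|(\rho/\beta)^{n_{ik}}$ has rank one. So $|c_{ik}|\rho^{n_{ik}}=\lambda_i\kappa_k\beta^{n_{ik}}$ for positive constants $\lambda_i,\kappa_k$. If $x_{k,1},\dots,x_{k,q_k}$ are its integer inputs in one channel use, listed from the top, transmitter $k$ sends
\[
x_k=\frac{\sigma}{\kappa_k}\sum_{l=1}^{q_k}x_{k,l}\,\beta^{-l}=O(1/\sigma).
\]
This meets the power constraint for large $\rho$. Receiver $i$ observes
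\[
y_i=\sigma\lambda_i\sum_{l\ge0}\tilde y_{i,l}\,\beta^{l}+O(1/\sigma)+\zeta_i,
\]
where the $\tilde y_{i,l}$ are the outputs of the integer channel, listed from the bottom. As $Q=o(\beta)$, distinct digit vectors give values of the sum that differ by at least $\frac12$. Receiver $i$ thus recovers its block $\tilde Y_i$ of integer outputs with error probability $o(1)$. The receivers perform the exchange using their estimates.

Treat one block and its exchange as one use of a memoryless IC with outputs $O_1,O_2$. By Fano's inequality, $I(\mathbf{w}_i;O_i)\ge NR_i\log\rho-o(\log\rho)$. Also,
\[
I(\mathbf{w}_i;O_j\mid\mathbf{w}_j)\le I(\mathbf{w}_i;\tilde Y_j\mid\mathbf{w}_j)+I(\mathbf{w}_i;Y_j\mid\tilde Y_j,\mathbf{w}_j)+H(V_{ij}\mid\tilde Y_j,\mathbf{w}_j).
\]
The first term is at most one bit per stream, since $I(w;w-k)\le\log\frac{2Q-1}{Q}$. The second is $O(1)$, since the remaining signal in $Y_j$ is bounded and is observed in unit noise. The third is $o(\log\rho)$ by \eqref{eq:help} and Fano's inequality.

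For a memoryless IC with independent auxiliary inputs $\mathbf{w}_1,\mathbf{w}_2$ and independent randomization at the transmitters, the rates $I(\mathbf{w}_i;O_i)-I(\mathbf{w}_i;O_j\mid\mathbf{w}_j)$ are simultaneously achievable with weak secrecy \cite[Theorem 2]{liu}. Per use of \eqref{eq:gauss}, they are at least $R_i\log\rho-o(\log\rho)$. Taking limits of such schemes gives all of $\cR$.

\subsection{Converse}
The argument of Sec.~\ref{sec:outer} is applied to quantized signals. Here $O(N)$ hides constants that do not depend on $\rho$ or on the code. With floors taken componentwise, let
\[
\bar X_k=\lfloor\rho^{q_k}X_k\rfloor,\qquad
X_k^{(t)}=\lfloor\rho^{t-q_k}\bar X_k\rfloor\quad(0\le t\le q_k),\qquad
\bar Y_i=\Big\lfloor\sum_{k}c_{ik}\rho^{n_{ik}-q_k}\bar X_k\Big\rfloor.
\]
The variable $X_k^{(t)}$ plays the role of the top $t$ levels of $X_k$. Say that $S$ \emph{nearly determines} $S'$ if $H(S'\mid S)=O(N)$. By the maximum entropy bound, this holds whenever $S'$ is an integer vector within mean square distance $O(N)$ of a function of $S$.

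The difference $Y_i-\bar Y_i$ is Gaussian noise plus a bounded signal. Hence, $H(\bar Y_i\mid Y_i)$ and $I(W_1,W_2;Y_i\mid\bar Y_i)$ are $O(N)$, and the same holds for the pair of outputs. So \eqref{eq:facts} holds for the $\bar Y_i$ up to $O(N)$, with $C_{ji}\log\rho$ in place of $C_{ji}$. The definitions and the power constraint also give:
\begin{enumerate}
\item[(P1)] $H(X_k^{(0)})=O(N)$. For $t'\le t$, $X_k^{(t)}$ nearly determines $X_k^{(t')}$, and $H(X_k^{(t)}\mid X_k^{(t')})\le N(t-t')\log\rho+O(N)$.
\item[(P2)] For $t\ge0$, any two of $X_1^{((n_{i1}-t)^+)}$, $X_2^{((n_{i2}-t)^+)}$ and $\lfloor\rho^{-t}\bar Y_i\rfloor$ nearly determine the third.
\end{enumerate}

In Sec.~\ref{sec:outer}, replace $X_k$, $Y_i$, $U_j$ by $\bar X_k$, $\bar Y_i$, $X_j^{(n_{ij})}$. Consider only the subspaces $E$ of Lemma~\ref{lem:shift}. For these, $B_k$ consists of top levels of $X_k$, and is replaced by the corresponding $X_k^{(t)}$. Use $(B_1,B_2)$ in place of $[X]_E$. By the last assertion of Lemma~\ref{lem:shift}, the bound \eqref{eq:a} is needed only in the form \eqref{eq:a2}, so \eqref{eq:det1} is never used.

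Independence of the transmitters holds exactly. By (P2) with $t=0$, the pairs $(\bar Y_j,\bar X_j)$ and $(U_i,\bar X_j)$ nearly determine each other. It remains to check \eqref{eq:det2}. In the shift channel, the inputs modulo the projections of $T_i^c$ consist of the following numbers of top levels:
\[
\begin{array}{c|c|c}
c & X_i\bmod\pi_iT_i^c & X_j\bmod\pi_jT_i^c\\ \hline
p & n_{ji} & q_j\\
z & \big(n_{ji}-(n_{jj}-n_{ij})^+\big)^+ & \max\{n_{ij},\,n_{jj}-n_{ji}\}\\
g & (n_{ji}-n_{jj})^+ & (n_{jj}-n_{ji})^+
\end{array}
\]
Each is nearly determined by $\Omega_i^c$. For $X_i$, apply (P1) and (P2) at receiver $j$, with $t=0$, $(n_{jj}-n_{ij})^+$ and $n_{jj}$, respectively. For $X_j$, either the variable is part of $\Omega_i^c$, or (P1) and (P2) apply with $t=n_{ji}$. Thus, the entropy lower bounds in \eqref{eq:chain1} and \eqref{eq:chain2} hold up to $O(N)$.

The matching upper bounds are as follows. In case (i) of Lemma~\ref{lem:shift}, (P1) gives
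\[
H(\bar Y_1,\bar Y_2\mid B_1,B_2)\le N(\dim E)\log\rho+O(N).
\]
In case (ii), with $A$ of height $t$, (P2) gives $H(\bar Y_i\mid B_1,B_2)\le Nt\log\rho+O(N)$. Divide by $N\log\rho$, and let first $N$ and then $\rho$ tend to infinity along subsequences on which the normalized rates converge. The limits satisfy the conditions of Lemma~\ref{lem:shift}, which proves Theorem~\ref{th:gauss}.

\section{Discussion}
\subsection{Numerical Examples}
Table~\ref{tab:ex} evaluates \eqref{eq:sym} for the channels used as examples in \cite{mm1}. For $(m,n)=(4,2)$, receiver cooperation does not raise the symmetric rate, whereas transmitter links with $C=2$ double it \cite{mm1}. For $(5,4)$, the rate saturates at $3$, whereas transmitter links with $C=4$ give $5$. For $(2,4)$, there is no secret communication without cooperation, but with $C=2$ the two receivers bring each other to the interference-free rate $m=2$.

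\begin{table}[h]
\centering
\caption{Symmetric secrecy capacity with receiver cooperation}\label{tab:ex}
\begin{tabular}{c|cccc}
$(m,n)$ & $C=0$ & $C=1$ & $C=2$ & $C\ge3$\\ \hline
$(4,2)$ & $2$ & $2$ & $2$ & $2$\\
$(5,4)$ & $7/3$ & $8/3$ & $3$ & $3$\\
$(6,5)$ & $8/3$ & $3$ & $10/3$ & $7/2$\\
$(2,4)$ & $0$ & $1$ & $2$ & $2$
\end{tabular}
\end{table}

\subsection{Further Remarks}
\begin{enumerate}
\item For $C=0$ and $\alpha\ne1$, the quantity $2R_S/m$ is the secure sum GDoF found in \cite{chen} for almost all coefficients. By Theorem~\ref{th:gauss}, that value holds for all nonzero coefficients when $\alpha$ is rational and different from $1$.
\item The converse uses secrecy only through $I(W_j;Y_i,W_i)=o(N)$. Hence, the region would be no larger if the receivers used a trusted party that sees both outputs and sends at most $NC_{ji}$ bits to receiver $i$.
\item A linear channel over $\F_{2^e}$ is also linear over $\F_2$, so Theorem~\ref{th:main} covers every finite field of characteristic two. The converse holds over any finite field, with logarithms taken to the field size. In odd characteristic, however, further lines can occur in the proof of Lemma~\ref{lem:prec}, and achievability is not claimed for general matrices.
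\item Theorem~\ref{th:gauss} concerns GDoF under weak secrecy. It does not give a constant gap, and it does not cover $\Delta=0$ or a receiver that is strictly stronger from both transmitters.
\end{enumerate}

\section{Conclusions}
The secrecy capacity region of the $2$-user binary LDIC with cooperating receivers was determined for all channel matrices and link capacities. Three types of streams and one linear exchange suffice, with zero error and perfect secrecy. In the symmetric channel with $\alpha\ne1$, receiver cooperation can recover the whole loss caused by the secrecy constraints. Unlike transmitter cooperation, it cannot enlarge the region beyond that of the plain IC. The same region gives the secure GDoF of the Gaussian channel for integer exponents satisfying \eqref{eq:regular}. Fields of odd characteristic, and simultaneous cooperation at both ends of the channel, are natural next steps.

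\end{document}
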